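\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{The Exact Maximal Confidence of a Bounded Confidence Set in Tame Parametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One normal observation of unknown variance gives a proper (almost surely bounded) confidence interval for the mean at every level. For a ratio of normal means, no sample size gives one at any level. We find the supremum of the attainable levels, at every sample size, in every tame problem. Here ``tame'' means that the observations are independent with a common density, and that both the parameter of interest and a formula simulating the observations are definable in an o-minimal structure. In a tame problem with $k$ parameters, if some sample size allows every level, then $k$ observations do. For normal models with semialgebraic constraints and parameter of interest, one explicit confidence set has finite expected size whenever any confidence set does. At each parameter point its expected size is within a constant factor of the smallest possible, uniformly over levels of at least $1/2$.
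\end{abstract}

\section{Introduction and main result}

Let $X_1,\dots,X_n$ be independent observations from an absolutely continuous law $P_\theta$ on $\R^d$, where $\theta\in\Theta\subset\R^k$. Let $g:\Theta\to[0,\infty)$ be unbounded. A \emph{proper bound} for $g$ is a finite statistic $R$, possibly randomized. Define
\begin{equation}\label{astar}
\alpha_n^*=\inf_R\,\sup_\theta\,P_\theta\{R<g(\theta)\}.
\end{equation}
If $g$ is the norm of a parameter of interest, then $1-\alpha_n^*$ is the supremum of the levels of the almost surely bounded confidence sets for that parameter. The problem is to compute $\alpha_n^*$.

For the mean of $\cN(\mu,\sigma^2)$ with both parameters unknown, $\alpha_1^*=0$. This goes back to Abbott and Rosenblatt (1962) and to a classroom example of Stein. Portnoy (2017, 2019) studies the optimal intervals and a multivariate version; see also Edelman (1990) and Gerard (2026). At the other extreme, $\alpha_n^*=1$ for all $n$ if $g$ tends to infinity along a sequence of laws that converges in total variation. This is the obstruction found by Bahadur and Savage (1956), Gleser and Hwang (1987) and Dufour (1997); see also Bertanha and Moreira (2020). Batlle et al.\ (2025) give an existence criterion for linear normal models with known covariance and polyhedral constraints. Larsson, Ruf and Ramdas (2026) characterize testability of general hypotheses through finitely additive measures.

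The closest result is due to He (2026). It gives the maximal level, in any model, among \emph{locally bounded} sets, which stay bounded as long as the data do. That restriction is harmless in the nonparametric problems treated there, but in parametric problems it can change the answer completely. For example, the chi-square interval for $1/\sigma$ is proper when $n\ge2$, but it blows up as the observations approach each other. No locally bounded set for $1/\sigma$ has positive confidence at any sample size.

We place no restriction on the procedure beyond Borel measurability, and make an assumption on the model instead. An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^l$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of the line are finite unions of points and intervals. Its members are called \emph{definable}, as are the functions whose graphs it contains. Call the problem \emph{tame} if $\Theta$ and $g$ are definable in some o-minimal structure and
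\[
f(\theta,U)\sim P_\theta,\qquad U\ \text{uniform on}\ Q=(0,1)^m,
\]
for a map $f$ definable in the same structure. By Speissegger (1999), we may assume that $\exp$ and the normal distribution function $\Phi$ are definable. Thus $f$ and $g$ may be any finite formulas using arithmetic, comparisons, $\exp$, $\log$, $\Phi$ and $\Phi^{-1}$. This covers the normal, lognormal, logistic, Weibull and extreme value families, and the finite mixture, random effects and errors-in-variables models built from them by such formulas. Dependent data are covered by treating the whole data set as one observation.

Let $\cL$ be the set of vague limits of sequences $P_{\theta_j}$ with $g(\theta_j)\to\infty$. These \emph{limit laws} may be singular and may have mass less than one. Write $\nu^n$ for the $n$-fold product of $\nu$.

\begin{theorem}\label{main}
In a tame problem, for every $n\ge1$,
\begin{equation}\label{formula}
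\alpha_n^*=\min_N\ \sup_{\nu\in\cL}\ \nu^n(\R^{nd}\setminus N),
\end{equation}
where $N$ ranges over the closed subsets of $\R^{nd}$ of Lebesgue measure zero. For every $\alpha>\alpha_n^*$ there is a non-randomized proper bound of level $1-\alpha$.
\end{theorem}

So there are exactly two ways to rule out large values of $g$. Probability can escape to infinity, as it does for the normal mean, or it can collapse onto one fixed null set, as it does for $1/\sigma$. In this notation, the result of He (2026) is \eqref{formula} with $N$ empty.

Some assumption on the model is needed. Let $q_j$ enumerate the rationals, $P_j=\cN(q_j,4^{-j})$ and $g(j)=j$. Every point mass is a limit law, so the right side of \eqref{formula} is 1 for $n=1$. But for any $c$, almost every $x$ satisfies $|x-q_j|\le c2^{-j}$ for only finitely many $j$. Taking $R$ to be the largest such $j$ shows that $\alpha_1^*=0$.

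Section 2 proves Theorem \ref{main}. Section 3 places $\alpha_n^*$ between two binomial probabilities, which gives a converse to the impossibility theorems and the result on $k$ observations. Section 4 treats normal models, where it gives a zero-one law and, in the semialgebraic case, a confidence set whose expected size has the optimal order. Section 5 contains examples, including a correction to the multivariate bound in Portnoy (2017).

\section{Maximal Confidence}

Constructing a bound from the set $N$ is simple. The difficulty lies in the converse, since weak convergence says nothing about the error probability of an arbitrary measurable rule. We show that the limit laws form a finite-dimensional, piecewise smooth family. Mixing over this family then produces bounded densities away from a set of critical values, and that set serves as $N$.

Write $|A|$ for Lebesgue measure. A \emph{definable family} consists of the fibers of one definable set or map. We use the following facts; see van den Dries (1998) for the first three and Lion and Speissegger (2004) for the last.

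\begin{itemize}
\item[(O1)] The sets in a definable family have a bounded number of connected components. The functions in a definable family of functions of one variable are continuous and monotone on a bounded number of pieces.
\item[(O2)] A definable set can be partitioned into finitely many $C^1$ cells, compatibly with given definable subsets and with projection onto the leading coordinates, so that a given definable map is $C^1$ on each cell. Each cell is a point or is definably diffeomorphic to an open cube. Closures and definable images do not increase dimension. A definable subset of $\R^l$ is null if and only if it has empty interior, if and only if its dimension is less than $l$.
\item[(O3)] A point can be chosen definably from each nonempty member of a definable family.
\item[(O4)] The Hausdorff limits of a definable family of nonempty compact subsets of a fixed cube form a definable family.
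\end{itemize}

\begin{proof}[Proof of Theorem \ref{main}]
We use four lemmas. The first does not need tameness.

\begin{lemma}\label{construct}
If $N$ is closed and null and $\alpha>\sup_{\nu\in\cL}\nu^n(N^c)$, then there is a non-randomized proper bound of level $1-\alpha$.
\end{lemma}

\begin{proof}
Let $K_j$ be compact sets increasing to $N^c$. For each $j$ there is an $r_j$ such that $P_\theta^n(K_j)\le\alpha$ whenever $g(\theta)>r_j$. Otherwise a vaguely convergent subsequence would give $\nu\in\cL$ with $\nu^n(K_j)\ge\alpha$. Take the $r_j$ strictly increasing to infinity. Put $R(x)=r_j$ for the first $j$ with $x\in K_j$, and $R=0$ on $N$. If $r_j<g(\theta)\le r_{j+1}$, the bound fails only on $K_j\cup N$. If $g(\theta)\le r_1$, it fails only on $N$.
\end{proof}

\begin{lemma}\label{estimates}
Fix a definable family of maps from an open unit cube into a bounded subset of $\R^l$, and let $h$, $h_j$ and $h_j'$ be members of it.
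\begin{itemize}
\item[(a)] If the Hausdorff distance between the graphs of $h_j$ and $h'_j$ tends to zero, then $h_j-h_j'\to0$ in measure.
\item[(b)] If $h_j\to0$ in measure, then its partial derivatives tend to zero in measure.
\item[(c)] There is a constant $K$, depending only on the family, such that $\int\psi(h)\,|J|\le K\int\psi$ for every Borel $\psi\ge0$ and every $l\times l$ minor $J$ of the derivative of $h$.
\end{itemize}
\end{lemma}

\begin{proof}
The derivatives exist almost everywhere by (O2).

(a) Partition the range into finitely many boxes of diameter at most $\epsilon$, and let $A$ be the preimage of one of them under $h'_j$. Let $A^\delta$ be the set of $u$ such that $A$ contains the cube with center $u$ and side $2\delta$. It is obtained by eroding $A$ in one coordinate at a time. By (O1), each intermediate set meets each line parallel to an axis in a bounded number of intervals. Hence $|A\setminus A^\delta|\le C\delta$, with $C$ independent of $j$ and $\delta$. If the graphs are at distance less than $\delta$ and $u\in A^\delta$, then $(u,h_j(u))$ is within $\delta$ of some $(u',h_j'(u'))$, and $u'\in A$. Thus $\|h_j(u)-h'_j(u)\|\le\delta+\epsilon$. Let $j\to\infty$ and then $\delta\to0$.

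(b) Consider one component of $h_j$ on a line parallel to the $i$th axis. On an interval of monotonicity, the integral of $|\partial_ih_j|$ over $\{|h_j|\le\eta\}$ is at most $2\eta$. By (O1) and Fubini's theorem,
\[
|\{|\partial_ih_j|>\epsilon\}|\le|\{|h_j|>\eta\}|+C\eta/\epsilon .
\]
Let $j\to\infty$ and then $\eta\to0$.

(c) Fix the variables that do not enter $J$. A point near which $h$ is $C^1$, and at which $J\ne0$, is isolated in its fiber. By (O1), each fiber has at most $K$ such points. Apply the change of variables formula with multiplicity, and integrate over the fixed variables.
\end{proof}

Apply $x\mapsto x/\sqrt{1+x^2}$ to each coordinate, so that the sample space becomes $\Omega=(-1,1)^d$. This preserves tameness, absolute continuity and both sides of \eqref{formula}.

\begin{lemma}\label{param}
There are a finite disjoint union $S$ of points and open unit cubes, and a definable map $\theta(s,\tau)\in\Theta$ on $S\times(\tau_0,\infty)$ with $g(\theta(s,\tau))=\tau$, having the following properties.
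\begin{itemize}
\item[(a)] As $\tau\to\infty$, $f_\tau(s,u)=f(\theta(s,\tau),u)$ converges pointwise to a definable map $F:S\times Q\to\overline\Omega$.
\item[(b)] $\cL=\{\nu_s:s\in S\}$, where $\nu_s$ is the restriction to $\Omega$ of the law of $F(s,U)$.
\item[(c)] There is a definable open set $O\subset S\times Q$ on which $F$ is $C^1$ with values in $\Omega$. For every $s$, almost every $u$ with $F(s,u)\in\Omega$ satisfies $(s,u)\in O$.
\end{itemize}
\end{lemma}

\begin{proof}
The definable set $g(\Theta)$ contains a half-line $(\tau_0,\infty)$ with $\tau_0>0$. Let $G_\theta$ be the closure of the graph of $f(\theta,\cdot)$. By (O4), the Hausdorff limits of these sets form a definable family $\{\Gamma_s\}$. With $d_H$ the Hausdorff distance, put
\[
\delta(s,\tau)=\inf\{d_H(G_\theta,\Gamma_s):g(\theta)=\tau\}.
\]
This function is definable, so by (O1) it has a limit as $\tau\to\infty$. Let $S$ be the set of $s$ for which the limit is zero. By (O3), choose $\theta(s,\tau)$ to attain the infimum to within $1/\tau$. Then (a) follows from (O1), and it implies that $\nu_s\in\cL$.

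Conversely, suppose $g(\theta_j)\to\infty$ and $P_{\theta_j}\to\nu$ vaguely. Along a subsequence, $G_{\theta_j}$ converges to some $\Gamma_s$. Then $\delta(s,g(\theta_j))\to0$, so $s\in S$. The sets $G_{\theta(s,j)}$ also converge to $\Gamma_s$. By Lemma \ref{estimates}(a), $f(\theta_j,\cdot)\to F(s,\cdot)$ in measure. Hence $\nu=\nu_s$, which proves (b).

Finally, decompose $S\times Q$ into cells on which $F$ is $C^1$, compatibly with $F^{-1}(\Omega)$. Their projections partition $S$ into cells $S_i$. A cell over $S_i$ is either open in $S_i\times Q$ or has all its fibers null in $Q$. Let $O$ be the union of the cells of the first kind that lie in $F^{-1}(\Omega)$. Replace $S$ by the disjoint union of the $S_i$, each identified with a point or a unit cube.
\end{proof}

For $u=(u_1,\dots,u_n)\in Q^n$ put $F^n(s,u)=(F(s,u_1),\dots,F(s,u_n))$, and define $f_\tau^n$ in the same way. Let $O^n$ be the open set on which $(s,u_i)\in O$ for all $i$. Call $(s,u)\in O^n$ \emph{regular} if the derivative of $F^n$, taken in $s$ and $u$ jointly, has rank $nd$. Define
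\[
b_n(s)=|\{u\in Q^n:(s,u)\ \text{is regular}\}|.
\]

\begin{lemma}\label{lower}
For every $s_0\in S$ we have $\alpha_n^*\ge b_n(s_0)$.
\end{lemma}

\begin{proof}
Let $Q_0$ be a compact set of points $u$ for which $(s_0,u)$ is regular. There are a closed cube $B$ around $s_0$ in $S$ and a $c>0$ such that $B\times Q_0\subset O^n$ and, at each point of $B\times Q_0$, some $nd\times nd$ minor of the derivative of $F^n$ is at least $2c$ in absolute value. If $s_0$ is isolated, take $B=\{s_0\}$ with unit mass.

Let $\tau\to\infty$ through the integers, and apply Lemma \ref{estimates}(b) to $f^n_\tau-F^n$. Outside a subset of $B\times Q_0$ of measure $o(1)$, some such minor for $f^n_\tau$ is at least $c$ in absolute value.

Given a proper bound $R$, let $\psi_\tau(x)$ be the probability that $R\ge\tau$ when the sample is $x$. By dominated convergence, $\int_{\Omega^n}\psi_\tau\to0$. Summing Lemma \ref{estimates}(c) over the minors gives
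\[
\int_{B\times Q_0}\psi_\tau(f^n_\tau)\le o(1)+\frac Cc\int_{\Omega^n}\psi_\tau\longrightarrow0 .
\]
Since $g(\theta(s,\tau))=\tau$, averaging the error probability over $s\in B$ yields
\[
\sup_\theta P_\theta\{R<g(\theta)\}\ge\frac1{|B|}\int_{B\times Q_0}\bigl(1-\psi_\tau(f_\tau^n)\bigr)\longrightarrow|Q_0| .
\]
Now let $|Q_0|$ increase to $b_n(s_0)$.
\end{proof}

To finish, consider the image under $F^n$ of the non-regular points of $O^n$. It has empty interior. Otherwise, by (O3) and (O2), $F^n$ would have a $C^1$ right inverse on some open set with values in the non-regular points, contradicting the chain rule. So the closure $N$ of this image in $\Omega^n$ is null. By Lemma \ref{param}(c), $\nu_s^n(N^c)\le b_n(s)$ for every $s$. With Lemmas \ref{lower} and \ref{construct}, this gives
\begin{equation}\label{chain}
\sup_sb_n(s)\le\alpha_n^*\le\sup_{\nu\in\cL}\nu^n(N^c)\le\sup_sb_n(s).
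\end{equation}
Thus equality holds throughout. By Lemma \ref{construct}, no other closed null set gives a smaller value.
\end{proof}

\section{Number of Observations}

The dependence of \eqref{formula} on $n$ is governed by one number, which can be read from the law of a single observation. Let $\nu_{ac}$ be the absolutely continuous part of $\nu$, and put
\[
a=\sup_{\nu\in\cL}\nu_{ac}(\R^d).
\]

\begin{theorem}\label{binom}
In a tame problem with $\Theta\subset\R^k$, for every $n\ge1$,
\[
a^n\ \le\ \alpha_n^*\ \le\ P\{\mathrm{Binomial}(n,1-a)\le k-1\}.
\]
\end{theorem}

\begin{proof}
For a null set $N$ we have $\nu^n(N^c)\ge\nu_{ac}(\R^d)^n$, so the lower bound follows from Theorem \ref{main}.

For the upper bound, keep the notation of Section 2. We first show that
\begin{equation}\label{rank}
\operatorname{rank}\partial_sF^n\le k-1\quad\text{on }O^n .
\end{equation}
The set of $\tau$ for which $\{g=\tau\}$ has interior in $\R^k$ is countable and definable, hence finite. For large $\tau$, this level set therefore has dimension at most $k-1$. For fixed $u$, the map $s\mapsto f^n_\tau(s,u)$ factors through the level set, so its image also has dimension at most $k-1$. Hence all $k\times k$ minors of $\partial_sf^n_\tau$ vanish almost everywhere. By Lemma \ref{estimates}(b) the same holds for $F^n$, and continuity on $O^n$ gives \eqref{rank}.

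Fix $s$. Call $u_i\in Q$ \emph{free} if $(s,u_i)\in O$ and $\partial_uF(s,u_i)$ has rank $d$. The image under $F(s,\cdot)$ of Lebesgue measure on the free points is absolutely continuous and is bounded by $\nu_s$. So the free points have measure at most $a$.

The derivative of $F^n$ in $(u_1,\dots,u_n)$ is block diagonal. If $r$ of the $u_i$ are not free, then by \eqref{rank} the joint derivative has rank at most $(k-1)+nd-r$. A regular point must therefore have $r\le k-1$. For uniform $u$, the count $r$ is binomial with success probability at least $1-a$. This bounds $b_n(s)$, and \eqref{chain} completes the proof.
\end{proof}

\begin{corollary}\label{tri}
In a tame problem with $\Theta\subset\R^k$, exactly one of the following holds.
\begin{itemize}
\item[(i)] $a=0$, and $k$ observations give a proper bound at every level below one.
\item[(ii)] $0<a<1$, and no fixed sample size allows every level. The least sample size allowing level $1-\alpha$ is asymptotic to $\log\alpha/\log a$ as $\alpha\to0$.
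\item[(iii)] $a=1$, and no sample size gives a proper bound of positive level.
\end{itemize}
\end{corollary}

In particular, the conclusion of Gleser and Hwang and of Dufour holds at all sample sizes if and only if the absolutely continuous mass of the limit laws comes arbitrarily close to one. The upper bound in Theorem \ref{binom} has the same form as the bound of Campi and Garatti (2008) for random convex programs, though no convexity is present here.

Both bounds can be attained. Take the mixture $\frac12\cN(0,1)+\frac12\cN(\mu,\sigma^2)$, for which $k=2$. For $g=|\mu|$, the only limit law is $\frac12\cN(0,1)$, so $\alpha_n^*=2^{-n}$. For $g=1/\sigma$, there are also the limit laws $\frac12\cN(0,1)+\frac12\delta_\mu$, and again $a=1/2$. Given a null set $N$, Fubini's theorem provides a $\mu$ for which all $n$ sections $N\cap\{x_i=\mu\}$ are null in their hyperplanes. Theorems \ref{main} and \ref{binom} then give
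\[
\alpha_n^*=(n+1)\,2^{-n}.
\]
Thus a positive 95\% lower confidence bound for $\sigma$ exists if and only if $n\ge8$.

\section{Multivariate Normal Confidence Sets}

For normal models one rule serves for all parameters of interest. Let $X\sim\cN_d(\mu,\Sigma)$ now be the whole data vector, where $\theta=(\mu,\Sigma)$ ranges over a definable set $\Theta$ with $\Sigma$ positive definite. Write $\alpha^*$ for $\alpha_1^*$. Define
\[
D_\theta(x)=\|\Sigma^{-1/2}(x-\mu)\|,\qquad\Delta_\theta=\det(I+\Sigma)^{1/2},
\]
and, for $0<\alpha<1$,
\begin{equation}\label{set}
\Theta_\alpha(x)=\Bigl\{\theta\in\Theta:\ \Delta_\theta\,e^{D_\theta(x)^2/4}\le\alpha^{-1}(2+\|x\|^2)^{1+d/2}\Bigr\}.
\end{equation}
This resembles a likelihood region, but it has $\det(I+\Sigma)$ in place of $\det\Sigma$. As a result, a very small variance in one direction cannot offset a very large variance in another.

If $(\mu_j,\Sigma_j)$ tends to infinity, the normal laws tend vaguely to zero. So the nonzero limit laws are normal, possibly singular. Let $\cZ$ be the union of their supports $\mu+\operatorname{range}\Sigma$, which is a definable set.

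\begin{theorem}\label{zeroone}
The set \eqref{set} covers $\theta$ with probability at least $1-\alpha$. If $g\ge0$ is definable and unbounded, then one of the following holds.
\begin{itemize}
\item[(i)] $|\cZ|=0$. Then $\sup\{g(\theta):\theta\in\Theta_\alpha(X)\}<\infty$ almost surely for every $\alpha$, and $\alpha^*=0$.
\item[(ii)] $|\cZ|>0$. Then $\alpha^*=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Coverage follows from Markov's inequality, which Wang and Ramdas (2023) also use to obtain a one-observation interval. Let $Y\sim\cN_d(\mu,2\Sigma)$, and let $G$ be an independent gamma variable with shape $1+d/2$ and scale 1. Then
\begin{align*}
E_\theta\bigl[e^{D_\theta(X)^2/4}(1+\|X\|^2/4)^{-1-d/2}\bigr]
&=2^{d/2}\,Ee^{-G\|Y\|^2/4}\\
&\le2^{d/2}\,E\det(I+G\Sigma)^{-1/2}\\
&\le2^{d/2}\,\Delta_\theta^{-1}\,E\max(1,G^{-d/2}).
\end{align*}
The last expectation is at most $1+(1-e^{-1})/\Gamma(1+d/2)<2$. Hence $\Delta_\theta e^{D_\theta(X)^2/4}(2+\|X\|^2)^{-1-d/2}$ has mean at most one, as required.

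The rest of the proof uses two lemmas, which show that every acceptance region must be large. The first combines a polynomial Jacobian with bounded multiplicity, a device used for semialgebraic families of tubes by Katz and Rogers (2018). Let $W$ be uniform on the unit ball of $\R^d$, whose volume is $\omega_d$.

\begin{lemma}\label{tubes}
Fix $\delta>0$ and a definable family of maps $A:B\to\R^{d\times d}$, with domains $B\subset\R^d$. There is a constant $M$ such that, for every member of the family and every Borel $\psi:\R^d\to[0,1]$,
\[
E\,\psi(x+A(x)W)\ge\delta\ \text{ for all }x\in B\quad\Longrightarrow\quad|B|\le M\int\psi .
\]
\end{lemma}

\begin{proof}
After removing a null set, $B$ is open and $A$ is $C^1$. Let $J(x,w)$ be the Jacobian determinant of $x\mapsto x+A(x)w$. It is a polynomial in $w$ of degree at most $d$, and $J(x,0)=1$. So there is a $c=c(d,\delta)>0$ with $P\{|J(x,W)|<c\}\le\delta/2$. Indeed, if there were no such $c$, then normalizing by the supremum on the ball and taking a limit would give a nonzero polynomial that vanishes with positive probability.

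As in Lemma \ref{estimates}(c), the map $x\mapsto x+A(x)w$ is at most $K$-to-one where $J\ne0$, with $K$ independent of $w$ and of the member of the family. Therefore
\[
\frac\delta2\,|B|\le E\int_B\psi(x+A(x)W)\,1\{|J(x,W)|\ge c\}\,dx\le\frac Kc\int\psi .
\]
\end{proof}

Given a definable family of hypotheses $H_t\subset\Theta$, put
\[
B_t(L,D,T)=\{x:\|x\|\le L,\ \text{and some }\theta\in H_t\text{ has }D_\theta(x)\le D,\ \Delta_\theta\le T\}.
\]

\begin{lemma}\label{accept}
Let $0<\alpha<1$, and suppose that $0\le\psi\le1$ and $E_\theta\psi\ge1-\alpha$ for all $\theta\in H_t$.
\begin{itemize}
\item[(a)] We have $|B_t(L,D,T)|\le M\int_{\|y\|\le L'}\psi$, where $M$ and $L'$ do not depend on $t$ or $\psi$.
\item[(b)] If $\alpha Te^{(D+1)^2/2}\le\frac12(2\pi)^{-d/2}\omega_d$, then (a) holds with $L'=L+1$ and with $M$ depending only on the family $\{H_t\}$.
\end{itemize}
\end{lemma}

\begin{proof}
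For $x\in B_t(L,D,T)$, choose a $\theta$ as in the definition, definably in $(x,t,L,D,T)$. In both parts we apply Lemma \ref{tubes} to $\psi$ restricted to the ball of radius $L'$. Write $\mathcal E=\{x+Aw:\|w\|\le1\}$.

(a) Choose $\rho>D$ with $P\{\chi^2_d>(\rho-D)^2\}\le(1-\alpha)/2$, and take $A=\rho\Sigma^{1/2}$. Then $\mathcal E$ contains $\{y:D_\theta(y)\le\rho-D\}$, so $\int_{\mathcal E}\psi\,dP_\theta\ge(1-\alpha)/2$. The density of $P_\theta$ is at most $(2\pi)^{-d/2}\omega_d\rho^d/|\mathcal E|$. So the average of $\psi$ on $\mathcal E$ is bounded below by a positive constant depending only on $d$, $\alpha$ and $D$. Since $\|\Sigma^{1/2}\|\le T$, we can take $L'=L+\rho T$.

(b) Take $A=(I+\Sigma^{-1})^{-1/2}$. Then $\|A\|\le1$, $\|\Sigma^{-1/2}A\|\le1$ and $\det A=(\det\Sigma)^{1/2}/\Delta_\theta$. On $\mathcal E$ we thus have $\|y\|\le L+1$ and $D_\theta(y)\le D+1$. Consequently
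\[
\alpha\ge\int_{\mathcal E}(1-\psi)\,dP_\theta\ge(2\pi)^{-d/2}\omega_d\,T^{-1}e^{-(D+1)^2/2}\,E[1-\psi(x+AW)],
\]
and Lemma \ref{tubes} applies with $\delta=1/2$.
\end{proof}

Returning to the theorem, suppose $\alpha^*<1$, and let $R$ be a proper bound of positive level. Apply Lemma \ref{accept}(a) with $H_t=\{g\ge t\}$ and with $\psi(x)$ the probability that $R\ge t$ given $X=x$. It shows that $|B_t(L,L,L)|\to0$ as $t\to\infty$. If $g$ is unbounded on $\Theta_\alpha(x)$, then $x\in\bigcap_tB_t(L,L,L)$ for some integer $L$. So this happens only on a null set, and $\alpha^*=0$. By Theorem \ref{main}, one closed null set then carries all limit laws, which gives $|\cZ|=0$.

Conversely, if $|\cZ|=0$, then its closure is null by (O2), and Theorem \ref{main} gives $\alpha^*=0$.
\end{proof}

A proper set can still have infinite expected size, so we turn to that criterion. Suppose now that $\Theta$ and the family $H_t$, $t\in\R^l$, are semialgebraic. A confidence set of level $1-\alpha$ is a possibly randomized, jointly measurable set $C\subset\R^l$ with $P_\theta\{t\in C\}\ge1-\alpha$ whenever $\theta\in H_t$. Taking $H_t=\{\gamma(\theta)=t\}$ gives the usual confidence sets for a semialgebraic parameter $\gamma$. Taking $H_t=\{g\ge t\}$ for $t>0$ covers upper bounds, with $C=(0,R]$. Put
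\[
C_\alpha(x)=\{t:H_t\cap\Theta_\alpha(x)\ne\emptyset\},\qquad V_\theta(\alpha)=\inf_CE_\theta|C|.
\]
The infimum is over all confidence sets of level $1-\alpha$, including those designed for the single point $\theta$. By Theorem \ref{zeroone}, $C_\alpha$ has level $1-\alpha$.

\begin{theorem}\label{size}
If $\Theta$ and $\{H_t\}$ are semialgebraic, then one of the following holds.
\begin{itemize}
\item[(i)] $V_\theta(\alpha)=\infty$ for all $\theta\in\Theta$ and $0<\alpha<1$.
\item[(ii)] $E_\theta|C_\alpha|<\infty$ for all $\theta$ and $\alpha$, and for each $\theta$ there is a constant $M_\theta$ such that
\begin{equation}\label{opt}
E_\theta|C_\alpha|\le M_\theta\,V_\theta(\alpha),\qquad0<\alpha\le1/2 .
\end{equation}
\end{itemize}
In case (ii), unless both sides vanish identically, their exact order as $\alpha\to0$ is
\[
\alpha^{-\kappa}\Bigl(\log\frac1\alpha\Bigr)^j\ \ (\kappa>0)\qquad\text{or}\qquad\Bigl(\log\frac1\alpha\Bigr)^{\kappa/2}\Bigl(\log\log\frac1\alpha\Bigr)^j\ \ (\kappa\ge0).
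\]
Here $\kappa$ is rational, $j\ge0$ is an integer, and the order does not depend on $\theta$.
\end{theorem}

The constant $M_\theta$ also depends on the problem, and we do not estimate it.

\medskip

\begin{proof}
Define
\[
\Psi(L,D,T)=\int|B_t(L,D,T)|\,dt .
\]
This function is nondecreasing in each argument and vanishes for $T<1$. Given a confidence set $C$, let $\psi_t(x)$ be the probability that $t\in C$ when $X=x$. Then $E_\theta|C|=\int E_\theta\psi_t\,dt$. The density of $P_\theta$ is bounded below on balls, so integrating Lemma \ref{accept} over $t$ gives
\begin{equation}\label{Vlow}
V_\theta(\alpha)\ge c\,\Psi(L,D,T)
\end{equation}
for some $c>0$. Under the condition of Lemma \ref{accept}(b), $c$ does not depend on $\alpha$, $D$ or $T$.

If $\Psi$ is infinite somewhere, \eqref{Vlow} gives (i). If $\Psi\equiv0$, then $E_\theta|C_\alpha|=0$. The next lemma describes the remaining case.

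\begin{lemma}\label{growth}
Suppose $\Psi$ is finite and not identically zero. There are constants $K,L_0,D_0$ and a function $h(y)=y^\kappa\log^j(2y)$, with $\kappa\ge0$ rational and $j\ge0$ an integer, for which one of the following holds. The upper bounds are for all $L,D,T\ge1$.
\begin{itemize}
\item[(A)] $\kappa>0$, $\ \Psi(L,D,T)\le K(LD)^Kh(T)$, and $\Psi(L_0,D_0,T)\ge h(T)/K$ for large $T$.
\item[(B)] $\Psi(L,D,e^{D^2})\le KL^Kh(D)$, and $\Psi(L_0,D,e^{D^2})\ge h(D)/K$ for large $D$.
\end{itemize}
\end{lemma}

\begin{proof}
We use two results on globally subanalytic functions, called subanalytic below.

First, if the members of a semialgebraic family have finite volume, then the volume is a polynomial in subanalytic functions of the parameters and in logarithms of positive subanalytic functions (Comte, Lion and Rolin, 2000). This applies to $\Psi$.

Second, we use the preparation theorem of Parusi\'nski and of Lion and Rolin, as stated in Cluckers and Miller (2011, Theorem 2.4, Remark 2.5 and Lemma 2.6). Given finitely many subanalytic functions of $(y,T)$, the $y$-space splits into finitely many subanalytic pieces with the following property. On each piece, for $T$ above a subanalytic threshold depending on $y$, each function has the form
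\[
a(y)\,T^r\,\phi\bigl(a_0(y)T^{-1/q},a_1(y),\dots,a_e(y)\bigr).
\]
Here $r$ is rational, $q$ is a positive integer, and $a$ and the $a_i$ are subanalytic. The arguments of $\phi$ are bounded, and $\phi$ is analytic and nonzero on the closure of their range.

It follows that, for suitable positive integers $q,b_1,b_2$ and
\[
v_1=L^{-1/q},\qquad v_2=(L^{b_1}/D)^{1/q},\qquad v_3=(D^{b_2}/T)^{1/q},
\]
each of finitely many subanalytic functions of $(L,D,T)$ is, for small positive $v$, either zero or a Laurent monomial in $v$ times a function analytic and nonzero at $v=0$. To see this, use induction on the number of variables. In the last step, apply the two-variable statement to $a$, the $a_i$, the threshold and the indicators of the pieces. The bounded functions $a_1,\dots,a_e$ are then analytic at $v=0$. Also $T^{-1/q}=v_3(v_2v_1^{b_1})^{b_2}$. So for large $b_2$, the function $a_0T^{-1/q}$ is analytic at $v=0$ and $T$ exceeds the threshold. The earlier steps are the same.

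Take $b>\max(b_1,b_2)$ and $L_1$ large. On the region $L\ge L_1$, $D\ge L^b$, $T\ge D^b$, the function $\Psi$ is now a polynomial in $\log L$, $\log D$ and $\log T$. Its coefficients are Laurent monomials times convergent power series in $v$. Expand in powers of $v_3$, and keep the first power whose coefficient does not vanish identically. This gives, for some $\epsilon>0$,
\begin{equation}\label{expand}
\Psi(L,D,T)=T^\kappa\sum_{i=0}^jc_i(L,D)\log^iT+O(D^KT^{\kappa-\epsilon}).
\end{equation}
Here the $c_i$ are functions of the same form in $(L,D)$, they are $O(D^K)$, and $c_j\not\equiv0$. Monotonicity forces $\kappa\ge0$.

Case 1: $\kappa>0$. Choosing $(L_0,D_0)$ with $c_j\ne0$ gives the lower bound in (A). The upper bound holds on the region by \eqref{expand}. It extends to all arguments, with a larger $K$, because $\Psi(L,D,T)\le\Psi(L',D',(D')^bT)$ for $L'=L_1L$ and $D'=(L')^bD$.

Case 2: $\kappa=0$. Then
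\[
\Psi(L,D,e^{D^2})=\sum_ic_i(L,D)D^{2i}+O(D^Ke^{-\epsilon D^2}).
\]
The sum is again of the same form in $(L,D)$. For large $L$ it stays away from zero as $D\to\infty$, since the left side does. Expanding it in powers of $v_2$ therefore gives the analogue of \eqref{expand} in $D$, with new exponents $\kappa\ge0$ and $j$. The argument of Case 1 then gives (B).
\end{proof}

Fix the true parameter $\theta_0$. For an integer $L\ge1$, its density on the shell $L-1\le\|x\|\le L$ is $O(e^{-cL^2})$ for some $c>0$. On this shell, each $\theta\in\Theta_\alpha(x)$ satisfies
\[
\Delta_\theta\,e^{D_\theta(x)^2/4}\le T_L:=\alpha^{-1}(2+L^2)^{1+d/2}.
\]

Under (A), also group the values of $D_\theta(x)$ into unit intervals. For small $\alpha$,
\[
E_{\theta_0}|C_\alpha|\le K'\sum_{L,D\ge1}e^{-cL^2}\,\Psi\bigl(L,D,T_Le^{-(D-1)^2/4}\bigr)=O(h(1/\alpha)),
\]
where the sum over $D$ converges because $\kappa>0$. For the matching lower bound, use \eqref{Vlow} at $(L_0,D_0,c'/\alpha)$, with $c'$ small enough for Lemma \ref{accept}(b).

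Under (B), put $D_L=2\sqrt{\log T_L}$. On the shell, $D_\theta(x)\le D_L$ and $\Delta_\theta\le e^{D_L^2}$. For small $\alpha$,
\[
E_{\theta_0}|C_\alpha|\le K'\sum_{L\ge1}e^{-cL^2}L^Kh(D_L)=O\Bigl(h\bigl(\sqrt{\log(1/\alpha)}\bigr)\Bigr).
\]
For the matching lower bound, use \eqref{Vlow} at $(L_0,D,e^{D^2})$ with $D=\frac12\sqrt{\log(1/\alpha)}$. The condition of Lemma \ref{accept}(b) holds for small $\alpha$.

This proves the stated orders, and proves \eqref{opt} for $\alpha$ below some $\alpha_0$. For larger $\alpha$ we have $C_\alpha\subset C_{\alpha_0}$, so the expected size stays bounded. Finally, $V_{\theta_0}(\alpha)\ge V_{\theta_0}(1/2)>0$ for $\alpha\le1/2$ by \eqref{Vlow}, which gives \eqref{opt} on the whole range.
\end{proof}

\section{Some examples}

In each example the $n$ observations are stacked into one normal vector.

\medskip

\noindent\textbf{The norm of a mean.} Take $n$ observations from $\cN_p(\mu,\Sigma)$ with $\Sigma$ arbitrary, and $H_t=\{\|\mu\|\ge t\}$ for $t>0$. Here $\Delta_\theta=\det(I+\Sigma)^{n/2}$. If $B_t(L,D,T)$ is nonempty, then $t\le L+DT^{1/n}$. Conversely, $\Sigma=I+\mu\mu'$ gives $D_\theta(x)\le\|x\|+\sqrt n$, with $\Delta_\theta$ of order $\|\mu\|^n$. So $\Psi$ has order $T^{1/n}$ when $D\ge L+\sqrt n$. The optimal expected bound therefore has order $\alpha^{-1/n}$ in every dimension. If $\Sigma=\sigma^2I$, the same calculation with $\sigma=\|\mu\|$ gives $\alpha^{-1/(np)}$.

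Theorem 3 of Portnoy (2017) states that $\|\mu\|\le c\|X\|$ has level $1-\alpha$ for arbitrary $\Sigma$ when $c=3.85\,\alpha^{-1/p}$. That order is correct for spherical covariance, but the statement fails for arbitrary covariance when $p\ge2$ and $\alpha$ is small. This can be seen directly. As $\Sigma\to\mu\mu'\ne0$, the error probability tends to $\Phi(1+1/c)-\Phi(1-1/c)$, which has order $1/c$.

\medskip

\noindent\textbf{Regression.} Observe $(Z,Y)$, where $Z\sim\cN_{k-1}(0,I)$ and $Y\mid Z\sim\cN(\beta'Z,\sigma^2)$, and let $g=1/\sigma$. The nonzero limit laws are carried by the hyperplanes $Y=\beta'Z$, so $a=0$. Almost every sample of size $n<k$ lies on such a hyperplane, so $\alpha_n^*=1$ for $n<k$ by Theorem \ref{zeroone}. The number $k$ in Corollary \ref{tri}(i) therefore cannot be reduced.

\medskip

\noindent\textbf{Graphical models.} Let the mean be zero, and let $\Lambda=\Sigma^{-1}$ range over the positive definite members of a linear space of symmetric matrices. Take $g=\|\Sigma\|+\|\Lambda\|$, so that a proper bound gives a compact confidence set of positive definite matrices.

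If $\Lambda_j^{-1}\to\Sigma$ and $g\to\infty$, then a limit point $\Lambda_\infty$ of $\Lambda_j/\|\Lambda_j\|$ is a nonzero positive semidefinite member of the space with $\Lambda_\infty\Sigma=0$. Conversely, for any such member and any $\Lambda_0$ in the model, $(\Lambda_0+t\Lambda_\infty)^{-1}$ tends to a matrix with range $\ker\Lambda_\infty$. So $\cZ$ consists of the samples annihilated by some $\Lambda_\infty$. On these samples $n\log\det\Lambda-\sum x_i'\Lambda x_i$ is unbounded above. On all others, $\sum x_i'\Lambda x_i\ge c\|\Lambda\|$ for some $c>0$, and the maximum is attained.

Thus the maximum likelihood threshold of a graph (Gross and Sullivant, 2018) is also the exact threshold for compact confidence sets. From that sample size on, every level is possible. Below it no positive level is possible, even when the maximum likelihood estimate exists with positive probability.

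\medskip

\noindent\textbf{Matrix normal models.} The two thresholds need not agree in other models. Let the observations be centered $p\times q$ matrices, $p\ge q$, with covariance $\Sigma=\Sigma_1\otimes\Sigma_2$, and keep the same $g$. The limiting covariances are the singular Kronecker products. So $\cZ$ consists of the samples with a common left or a common right null vector, and it is null exactly when $nq\ge p$. Hence $\lceil p/q\rceil$ observations are necessary and sufficient for a compact confidence set. For $p=5$, $q=3$ and $n=2$, the likelihood is almost surely unbounded (Derksen and Makam, 2021), yet \eqref{set} bounds both $\Sigma$ and $\Sigma^{-1}$ at every level.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbott, J.\ H.\ and Rosenblatt, J.\ I.\ (1962). Two stage estimation with one observation on the first stage. \emph{Ann.\ Inst.\ Statist.\ Math.} 14.

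Bahadur, R.\ R.\ and Savage, L.\ J.\ (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann.\ Math.\ Statist.} 27.

Batlle, P., Patil, P., Stanley, M., Ruiz Lupon, J., Owhadi, H.\ and Kuusela, M.\ (2025). Simultaneous frequentist calibration of confidence regions for multiple functionals in constrained inverse problems. arXiv:2510.11708.

Bertanha, M.\ and Moreira, M.\ J.\ (2020). Impossible inference in econometrics: theory and applications. \emph{J.\ Econometrics} 218.

Campi, M.\ C.\ and Garatti, S.\ (2008). The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J.\ Optim.} 19.

Cluckers, R.\ and Miller, D.\ J.\ (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math.\ J.} 156. Numbering as in arXiv:0911.4373.

Comte, G., Lion, J.-M.\ and Rolin, J.-P.\ (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois J.\ Math.} 44.

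Derksen, H.\ and Makam, V.\ (2021). Maximum likelihood estimation for matrix normal models via quiver representations. \emph{SIAM J.\ Appl.\ Algebra Geom.} 5.

van den Dries, L.\ (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

Dufour, J.-M.\ (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica} 65.

Edelman, D.\ (1990). A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. \emph{Amer.\ Statist.} 44.

Gerard, D.\ (2026). Constructing and extending $n=1$ Bayesian confidence intervals for location parameters in location-scale families. arXiv:2607.25007.

Gleser, L.\ J.\ and Hwang, J.\ T.\ (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. \emph{Ann.\ Statist.} 15.

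Gross, E.\ and Sullivant, S.\ (2018). The maximum likelihood threshold of a graph. \emph{Bernoulli} 24.

He, E.\ (2026). How many observations does a confidence interval need? arXiv:2612.40279.

Katz, N.\ H.\ and Rogers, K.\ M.\ (2018). On the polynomial Wolff axioms. \emph{Geom.\ Funct.\ Anal.} 28.

Larsson, M., Ruf, J.\ and Ramdas, A.\ (2026). A complete characterization of testable hypotheses. arXiv:2601.05217.

Lion, J.-M.\ and Speissegger, P.\ (2004). A geometric proof of the definability of Hausdorff limits. \emph{Selecta Math.} 10.

Portnoy, S.\ (2017). Some theorems on optimality of a single observation confidence interval for the mean of a normal distribution. arXiv:1702.05545 (updated 2018).

Portnoy, S.\ (2019). Invariance, optimality, and a 1-observation confidence interval for a normal mean. \emph{Amer.\ Statist.} 73.

Speissegger, P.\ (1999). The Pfaffian closure of an o-minimal structure. \emph{J.\ Reine Angew.\ Math.} 508.

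Wang, H.\ and Ramdas, A.\ (2023). Anytime-valid t-tests and confidence sequences for Gaussian means with unknown variance. arXiv:2310.03722.

\endgroup
\end{document}
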